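\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Provable limits of wavelet-based neural approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hur, Lim and Lim showed that networks made of $2N$ translates and dilates of an activation function approximate functions with summable wavelet coefficients at the rate $N^{-1/2}$ in $L^2(\R^d)$. We prove that this estimate, properly normalized, is optimal up to the factor $2\sqrt2$. This holds for every $N$, every $d$ and every activation that satisfies their decay condition to all orders. The weights are unrestricted, and no analyticity or bound on the pseudo-dimension is assumed. The proof rests on a compactness property of networks with a fixed number of nodes, which we obtain from resolution of singularities. We also prove a lower bound of order $N^{-1/2}$ for every compactly supported piecewise-smooth activation. Finally, we show by examples that the decay condition cannot be limited to finitely many derivatives, and that no compact class of targets admits a lower bound valid for all smooth activations.
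\end{abstract}

\section{Introduction}

Universal approximation theorems \cite{Cybenko,PS} guarantee that a large enough neural network can approximate a given function, and quantitative results such as \cite{Barron} estimate the number of nodes that suffices. These estimates come from particular constructions of the weights. Whether a freely trained network could do much better is a separate question, and it calls for lower bounds.

Wavelets supply such constructions when the nodes are translates and dilates of a single function. Shaham, Cloninger and Coifman \cite{SCC} built wavelets from ReLU units, and Frischauf, Scherzer and Shi \cite{FSS} used radial quadratic units; see also the earlier work \cite{KP}. Hur, Lim and Lim \cite{HLL} extended this approach to general activations $\sigma:\R^d\to\R$, including oscillatory and non-smooth ones. They consider the networks
\begin{equation}\label{eq:net}
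\Psi(x)=\sum_{j=1}^N\alpha_j\,\sigma(\gamma_jx+\theta_j),\qquad \alpha_j,\gamma_j\in\R,\quad\theta_j\in\R^d,
\end{equation}
which they call W$\vec B$-Nets, and the two-node wavelet
\begin{equation}\label{eq:psi}
\psi_\sigma(x)=\sigma(x)-\tfrac12\,\sigma(2^{-1/d}x).
\end{equation}
Their main theorem gives an $L^2$ error of order $N^{-1/2}$ on the space $\cL_1$ of functions with an absolutely summable wavelet expansion.

The lower bounds known to us are much less general in the activation or in the weights. Entropy arguments \cite{Makovoz,SX} need a bound on the outer weights $\alpha_j$. For unrestricted weights, Maiorov and Meir \cite{MM} obtained bounds on smoothness classes, up to logarithms, for generators whose pseudo-dimension can be estimated. Recently, Nguyen, Westerhout, Nguyen and Guo \cite{NWNG} proved a sharp lower bound in $L^2(\R^d)$ for polynomial and piecewise-affine functions of a tent kernel.

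Two obstacles stand in the way of a general result. First, nearby nodes with large weights can almost cancel, leaving a remainder that looks nothing like $\sigma$. Nielsen \cite{Nielsen} used this effect to disprove a proposed Bernstein inequality even for the Gaussian. Second, as Maiorov and Pinkus \cite{MP} observed, an activation can store a dense sequence of functions in its tail. In this way one gets a Schwartz activation for which a \emph{single} node approximates every function in $L^2([0,1]^d)$. Counting parameters therefore cannot give a bound for all smooth activations.

We overcome both obstacles by using the norm on the whole space. The inner product of a network with a Gaussian is analytic in the parameters even when $\sigma$ is not, because Gaussians are analytic vectors in the sense of Nelson \cite{Nelson}. We resolve the singularities of the ideal generated by these inner products, and then divide out all cancellation between the nodes. The use of such an ideal follows the work of Roytwarf and Yomdin \cite{RY} on analytic families, and the division by a monomial follows Watanabe's treatment of analytic statistical models \cite{Watanabe}. We apply these ideas to networks that are not analytic and may be discontinuous.

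Let $E_N(f;\sigma)$ be the $L^2(\R^d)$ distance from $f$ to the networks \eqref{eq:net}, and let $\cL_1(\psi)$ be the space $\cL_1$ generated by a function $\psi$ (see Section~\ref{sec:networks}). Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma\in C^\infty(\R^d)$ satisfy, for some $\nu>d/2$,
\begin{equation}\label{eq:decay}
\|\nabla^j\sigma(x)\|\le C_j(1+\|x\|)^{-\nu-j},\qquad j=0,1,2,\dots
\end{equation}
Then, for every $\psi\in L^2(\R^d)$ and every $N\in\N$,
\begin{equation}\label{eq:main}
\sup_{\|f\|_{\cL_1(\psi)}\le1}E_N(f;\sigma)\ \ge\ \frac{\|\psi\|_{L^2}}{2\sqrt N}.
\end{equation}
In particular, for the wavelet $\psi=\psi_\sigma$,
\begin{equation}\label{eq:twosided}
\frac{\|\psi\|_{L^2}}{2\sqrt{2N}}\ \le\ \sup_{\|f\|_{\cL_1(\psi)}\le1}E_{2N}(f;\sigma)\ \le\ \frac{\|\psi\|_{L^2}}{\sqrt{N+1}}.
\end{equation}
\end{theorem}

The decay condition of \cite{HLL} is \eqref{eq:decay} for $j\le2$, with $\nu>d$, and the upper bound in \eqref{eq:twosided} is their estimate. Thus optimizing all the parameters of the network improves the worst-case error by at most the factor $2\sqrt2$. Switching to another smooth activation does not help either. In particular, no activation satisfying \eqref{eq:decay} makes the networks of a fixed size dense in $L^2(\R^d)$.

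We also construct single targets that are hard to approximate for all $N$ at once (Theorem~\ref{thm:lower}). We then prove the lower bound, with a different constant, for all compactly supported piecewise-smooth activations (Theorem~\ref{thm:piecewise}). This covers the ReLU construction of \cite{SCC}, and it extends the $L^2$ lower bound of \cite{NWNG} from tent kernels to both classes of activations (Corollary~\ref{cor:sobolev}).

Section~\ref{sec:pre} collects notation and the results that we quote. Section~\ref{sec:smooth} treats smooth activations, and Section~\ref{sec:nonsmooth} treats non-smooth ones. Section~\ref{sec:conclusion} discusses the scope of the results, and the appendix contains two examples that delimit the hypotheses.

\section{Preliminary}\label{sec:pre}

\subsection{Neural networks and wavelet classes}\label{sec:networks}

Functions on $\R^d$ are real-valued. We write $B(x,r)$ for the open Euclidean ball, $\cS$ for the Schwartz space and $\cS'$ for the space of tempered distributions.

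Let $G$ be the group of maps $x\mapsto ax+b$ with $a\in\R\setminus\{0\}$ and $b\in\R^d$. It acts unitarily on $L^2=L^2(\R^d)$ by
\[
\pi(a,b)f(x)=|a|^{-d/2}f\big((x-b)/a\big).
\]
We write $g_n\to\infty$ if $g_n$ eventually leaves every compact subset of $G$. In that case
\begin{equation}\label{eq:mixing}
\langle\pi(g_n)f,h\rangle\to0\qquad\text{for all }f,h\in L^2.
\end{equation}
Indeed, for bounded compactly supported $f$ and $h$, the inner product is $O(\min\{|a|,|a|^{-1}\}^{d/2})$ and vanishes when $\|b\|>C(1+|a|)$. The general case follows by density.

\begin{definition}
For $\sigma,f\in L^2$ and $N\in\N$, set
\[
\Sigma_N(\sigma)=\Big\{\sum_{j=1}^Nc_j\,\pi(g_j)\sigma:\ c_j\in\R,\ g_j\in G\Big\},\qquad
E_N(f;\sigma)=\inf_{\Psi\in\Sigma_N(\sigma)}\|f-\Psi\|_{L^2}.
\]
\end{definition}

The set $\Sigma_N(\sigma)$ consists of all networks \eqref{eq:net} that lie in $L^2$, since in such a network the constant nodes ($\gamma_j=0$) must add up to zero. It is invariant under $\pi$.

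For $\psi\in L^2$, let $\psi_{k,b}(x)=2^{k/2}\psi(2^{k/d}(x-b))$, where $k\in\Z$ and $b\in2^{-k/d}\Z^d$. The space $\cL_1(\psi)$ consists of the $f\in L^2$ for which
\[
\|f\|_{\cL_1(\psi)}=\inf\Big\{\sum|c_{k,b}|:\ f=\sum c_{k,b}\,\psi_{k,b}\Big\}
\]
is finite. For $\psi=\psi_\sigma$, this is the space $\cL_1$ of \cite{HLL}. Each $\psi_{k,b}$ then uses two nodes, and the greedy estimate \cite[Theorem 2.1]{BCDD} gives the following bound.

\begin{theorem}[\cite{BCDD,HLL}]\label{thm:upper}
Let $\sigma\in L^2$ and $\psi=\psi_\sigma$. For every $f\in\cL_1(\psi)$ and $N\in\N$,
\[
E_{2N}(f;\sigma)\le\|\psi\|_{L^2}\,\|f\|_{\cL_1(\psi)}\,(N+1)^{-1/2}.
\]
\end{theorem}

The factor $\|\psi\|_{L^2}$ arises because the dictionary in \cite{BCDD} is normalized. It is omitted in \cite[Theorem 1.1]{HLL}, but \eqref{eq:twosided} shows that it is needed: replacing $\sigma$ by $\lambda^d\sigma(\lambda\,\cdot)$ preserves the hypotheses there and multiplies $\|\psi_\sigma\|_{L^2}$ by $\lambda^{d/2}$.

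\subsection{Ideals of analytic functions}

We use two classical results. The first is a case of the strong Noetherian property of coherent sheaves.

\begin{theorem}[{\cite[Chapter II, \S3]{Demailly}}]\label{thm:noether}
Let $f_1,f_2,\dots$ be holomorphic on an open set $\Omega\subset\mathbb C^p$, and let $w_0\in\Omega$. There are $r\in\N$ and a neighborhood of $w_0$ at each point of which the germ of every $f_\ell$ belongs to the ideal generated by $f_1,\dots,f_r$.
\end{theorem}

The second is resolution of singularities \cite{Hironaka}. The form below is obtained by applying the Resolution Theorem of \cite{Atiyah} to the product of all nonzero $f_\ell$ and all nonzero differences $f_\ell-f_{\ell'}$, and then using \cite[Lemma 4.7]{BM}.

\begin{theorem}\label{thm:resolution}
Let $f_1,\dots,f_r$ be real-analytic germs at $w_0\in\R^p$, not all zero. There are an arbitrarily small open neighborhood $V$ of $w_0$, a real-analytic $p$-manifold $\widetilde V$ and a proper surjective analytic map $\Phi:\widetilde V\to V$ with the following property. Each point of $\widetilde V$ is the origin of a chart $z=(z_1,\dots,z_p)$ in which
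\[
f_\ell\circ\Phi=z^\mu h_\ell,\qquad\ell=1,\dots,r,
\]
for a single multi-index $\mu$ and analytic functions $h_\ell$, one of which has no zeros.
\end{theorem}

Throughout, $\phi_1,\phi_2,\dots$ is an enumeration of the Gaussians $e^{-\|x-y\|^2}$ with $y\in\mathbb Q^d$. They determine tempered distributions. Indeed, if $T\in\cS'$ annihilates every $\phi_\ell$, then $T*e^{-\|x\|^2}=0$, and the Fourier transform gives $T=0$.

\section{Lower bounds for wavelet-based neural approximation}\label{sec:smooth}

Our targets are sums of widely separated wavelets. The following definition expresses that a network can reach at most $\kappa$ of them per node.

\begin{definition}\label{def:localized}
Let $\kappa\in\N$. We call $\sigma\in L^2$ \emph{$\kappa$-localized} if for every $M\in\N$ there are sequences $(y_1^n)_n,\dots,(y_M^n)_n$ in $\Z^d$ such that
\begin{enumerate}
\item[(i)] $\|y_m^n-y_{m'}^n\|\to\infty$ as $n\to\infty$ whenever $m\ne m'$;
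\item[(ii)] for every $N$, every $L^2$-bounded sequence $\Psi_n\in\Sigma_N(\sigma)$ has a subsequence along which $\Psi_n(\cdot+y_m^n)\to0$ weakly in $L^2$ for all but at most $\kappa N$ indices $m$.
\end{enumerate}
\end{definition}

\subsection{Main results}

We first state that smooth activations are localized, and then derive the lower bounds from this property.

\begin{prop}\label{prop:smooth}
Every $\sigma\in C^\infty(\R^d)$ that satisfies \eqref{eq:decay} with $\nu>d/2$ is $1$-localized.
\end{prop}

The proof is given in Section~\ref{sec:proof}.

\begin{example}
The proposition applies to $(1+\|x\|^2)^{-\nu/2}$ and to every Schwartz function. With the logistic function $\widetilde\sigma(t)=(1+e^{-t})^{-1}$, this includes the radial quadratic activation of \cite{FSS} and its oscillatory variants from \cite[Example 3.3]{HLL}:
\[
\widetilde\sigma(r^2-\|x\|^2),\qquad
\widetilde\sigma(r^2-\|x\|^2)\cos(\tau\cdot x),\qquad
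\widetilde\sigma(r^2-\|x\|^2)\,\frac{\sin(m\|x\|^2)}{\|x\|^2}.
\]
\end{example}

\begin{theorem}\label{thm:lower}
Let $\sigma$ be $\kappa$-localized, and let $\psi\in L^2$ be nonzero.
\begin{enumerate}
\item[\rm(i)] For every $N\in\N$,
\[
\sup_{\|f\|_{\cL_1(\psi)}\le1}E_N(f;\sigma)\ge\frac{\|\psi\|_{L^2}}{2\sqrt{\kappa N}}.
\]
\item[\rm(ii)] If $\delta_1\ge\delta_2\ge\dots>0$ and $\sum_NN^{-1/2}\delta_N<\infty$, then some $f\in\cL_1(\psi)$ satisfies $E_N(f;\sigma)\ge\delta_N$ for every $N\in\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\|\psi\|_{L^2}=1$. For $y\in\Z^d$, write $\psi_y=\psi_{0,y}=\psi(\cdot-y)$. We claim that for every $N\in\N$ and $\eta>0$ there is a set $Y\subset\Z^d$ of $2\kappa N$ points such that
\begin{enumerate}
\item[(a)] $\sum_{y'\in Y\setminus\{y\}}|\langle\psi_y,\psi_{y'}\rangle|\le\eta$ for every $y\in Y$;
\item[(b)] every $\Psi\in\Sigma_N(\sigma)$ satisfies $|\langle\Psi,\psi_y\rangle|\le\eta\|\Psi\|_{L^2}$ for at least $\kappa N$ points $y\in Y$.
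\end{enumerate}
Take $M=2\kappa N$ in Definition~\ref{def:localized} and consider $Y=\{y_1^n,\dots,y_M^n\}$. By \eqref{eq:mixing}, (a) holds for all large $n$. If (b) failed for all large $n$, there would be networks $\Psi_n\in\Sigma_N(\sigma)$ of norm one with $|\langle\Psi_n(\cdot+y_m^n),\psi\rangle|>\eta$ for more than $\kappa N$ indices $m$. This contradicts Definition~\ref{def:localized} and proves the claim. Both properties persist when $Y$ is translated by an integer vector.

For such a set $Y$ and any $f\in L^2$,
\begin{equation}\label{eq:test}
\min_{y\in Y}\langle f,\psi_y\rangle\ge t\quad\Longrightarrow\quad
E_N(f;\sigma)\ge\big(t-2\eta\|f\|_{L^2}\big)\sqrt{\frac{\kappa N}{1+\eta}}.
\end{equation}
To see this, it suffices to consider networks with $\|\Psi\|_{L^2}\le2\|f\|_{L^2}$, since the others approximate $f$ worse than zero does. Let $h$ be the sum of $\kappa N$ of the functions $\psi_y$ provided by (b). Then $\langle f-\Psi,h\rangle\ge\kappa N(t-2\eta\|f\|_{L^2})$, while $\|h\|_{L^2}^2\le(1+\eta)\kappa N$ by (a). The Cauchy--Schwarz inequality gives \eqref{eq:test}.

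\smallskip
(i) Let $f=(2\kappa N)^{-1}\sum_{y\in Y}\psi_y$, so that $\|f\|_{L^2}\le\|f\|_{\cL_1(\psi)}\le1$. Apply \eqref{eq:test} with $t=(1-\eta)/(2\kappa N)$, and let $\eta\to0$.

\smallskip
(ii) For $k\ge0$, set $N_k=2^{k+1}$ and $t_k=4\delta_{2^k}(\kappa N_k)^{-1/2}$. By Cauchy condensation, $S=\sum_k2\kappa N_kt_k$ is finite. Let $Y_k$ be the set associated with $N_k$ and $\eta_k=t_k/(8S)\le1/8$. By \eqref{eq:mixing}, we can translate these sets one after another so that
\[
|\langle\psi_y,\psi_{y'}\rangle|\le\min\{\eta_k,\eta_l\}\qquad\text{for }y\in Y_k,\ y'\in Y_l,\ k\ne l.
\]
Put $f=\sum_kt_k\sum_{y\in Y_k}\psi_y$. Then $\|f\|_{L^2}\le\|f\|_{\cL_1(\psi)}\le S$, and for $y\in Y_k$ we have
\[
\langle f,\psi_y\rangle\ge t_k-\eta_kt_k-\eta_kS\ge\tfrac34t_k.
\]
If $2^k\le N<2^{k+1}$, then \eqref{eq:test} yields
\[
E_N(f;\sigma)\ge E_{N_k}(f;\sigma)\ge\tfrac14t_k\sqrt{\kappa N_k}=\delta_{2^k}\ge\delta_N.\qedhere
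\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\psi=0$ is trivial. Otherwise, Proposition~\ref{prop:smooth} and Theorem~\ref{thm:lower}(i) give \eqref{eq:main}. Together with Theorem~\ref{thm:upper}, this gives \eqref{eq:twosided}.
\end{proof}

\begin{remark}
The constant $1/2$ in \eqref{eq:main} cannot be increased. Let $d=1$ and let $\sigma=\psi$ be a Meyer wavelet in $\cS$. If the $N$ largest coefficients of $f$ have absolute sum $t$ and $\|f\|_{\cL_1(\psi)}\le1$, then the squares of the remaining ones add up to at most $(t/N)(1-t)\le1/(4N)$.

The summability condition in Theorem~\ref{thm:lower}(ii) is necessary whenever $\psi=\psi_\sigma$ and $\{\psi_{k,b}\}$ has an upper frame bound. In that case, keeping the largest coefficients and applying Stechkin's inequality (see \cite{DeVore}) gives $\sum_NN^{-1/2}E_N(f;\sigma)<\infty$ for all $f\in\cL_1(\psi)$.
\end{remark}

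\subsection{Proof of Proposition~\ref{prop:smooth}}\label{sec:proof}

We start with a division lemma. It replaces evaluation at a point $w$ by a functional that takes the same values on a given analytic family, and whose norm is small whenever the family is small at $w$.

\begin{lemma}\label{lem:division}
Let $U\subset\R^p$ be open and $W\subset U$ compact. Let $f_1,f_2,\dots$ be real functions on $U$ that extend holomorphically to a common neighborhood of $U$ in $\mathbb C^p$. There are $r\in\N$, $C>0$ and $\delta_0\in(0,1]$ such that, for every $w\in W$ and $0<\delta\le\delta_0$, some linear functional $u$ on $C^\infty(U)$ has the following properties:
\begin{enumerate}
\item[\rm(i)] $u(h)$ is a linear combination of derivatives of $h$ of order at most $r$, taken at no more than $2^p$ points of $B(w,\delta)\subset U$;
\item[\rm(ii)] $u(f_\ell)=f_\ell(w)$ for every $\ell\in\N$;
\item[\rm(iii)] for every $h\in C^\infty(U)$,
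\[
|u(h)|\le C\delta^{-r}\Big(\max_{\ell\le r}|f_\ell(w)|\Big)\max_{|\alpha|\le r}\,\sup_{B(w,\delta)}|\partial^\alpha h|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The assertion remains true if $r$ and $C$ are increased or $\delta_0$ is decreased. By compactness, it is therefore enough to treat $w$ in a neighborhood of a fixed $w_0\in W$. Choose $f_1,\dots,f_r$ by Theorem~\ref{thm:noether}. If they vanish near $w_0$, then all $f_\ell$ vanish on a common neighborhood, and $u=0$ works.

Otherwise, let $\Phi$ be as in Theorem~\ref{thm:resolution}, with $V$ inside the neighborhood given by Theorem~\ref{thm:noether}. Since $\Phi$ is proper and surjective, a neighborhood of $w_0$ is covered by the images of finitely many closed cubes, each contained in a chart and centered at its origin. So let $w=\Phi(z)$, with $z$ in one such cube $Q$. On $Q$ we have
\begin{equation}\label{eq:monomial}
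|z^\mu|\le C\max_{\ell\le r}|f_\ell(\Phi(z))|.
\end{equation}
Moreover, for \emph{every} $\ell\in\N$, the function $f_\ell\circ\Phi$ is divisible by $z^\mu$ near each point of $Q$.

For smooth $g$ on $Q$, define the commuting operators
\[
R_ig=g-\sum_{k<\mu_i}\frac{z_i^k}{k!}\,(\partial_i^kg)\big|_{z_i=0},\qquad i=1,\dots,p.
\]
Choose $L\ge1$ such that $\|\Phi(z')-\Phi(z'')\|\le L\max_i|z_i'-z_i''|$ on $Q$, and put
\[
I=\{i:|z_i|<\delta/L\},\qquad u(h)=\Big(\prod_{i\in I}R_i\Big)(h\circ\Phi)(z).
\]
Let $Q_z\subset Q$ be the box of points obtained from $z$ by multiplying each coordinate $z_i$, $i\in I$, by a number in $[0,1]$. Then $\Phi(Q_z)\subset B(w,\delta)$. Expanding the product shows that $u$ involves only derivatives of order at most $|\mu|$ at the images of the vertices of $Q_z$. Divisibility gives $R_i(f_\ell\circ\Phi)=f_\ell\circ\Phi$, and hence (ii).

Finally, Taylor's formula with integral remainder, applied in each variable $z_i$ with $i\in I$, gives
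\[
|u(h)|\le C\prod_{i\in I}|z_i|^{\mu_i}\,\max_{|\alpha|\le|\mu|}\,\sup_{B(w,\delta)}|\partial^\alpha h|.
\]
By the definition of $I$, we have $\prod_{i\in I}|z_i|^{\mu_i}\le(L/\delta)^{|\mu|}|z^\mu|$. Using \eqref{eq:monomial} and increasing $r$ so that $r\ge|\mu|$ for all the cubes, we obtain (i) and (iii).
\end{proof}

The next lemma is the main step. It places no bound on the coefficients and does not require the nodes to be separated.

\begin{lemma}\label{lem:compact}
Let $\sigma$ be as in Proposition~\ref{prop:smooth}, let $Q\subset G$ be compact, and let $N\in\N$. Then
\[
\Big\{\Psi=\sum_{j=1}^Nc_j\,\pi(g_j)\sigma:\ c_j\in\R,\ g_j\in Q,\ \|\Psi\|_{L^2}\le1\Big\}
\]
is relatively compact in $L^2$.
\end{lemma}

\begin{proof}
Let $U=\R^N\times G^N$ and $W=[-1,1]^N\times Q^N$. For $w=(c_j,a_j,b_j)_j\in U$, set $F(w)=\sum_jc_j\pi(a_j,b_j)\sigma$. By \eqref{eq:decay}, each derivative $\partial_w^\alpha F(w)(x)$ is bounded by $C_\alpha(1+\|x\|)^{-\nu}$, locally uniformly in $w$. Hence $F:U\to L^2$ is $C^\infty$. The functions
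\[
f_\ell(w)=\langle F(w),\phi_\ell\rangle=\sum_jc_j(a_j^2)^{d/4}\int\sigma(x)\,\phi_\ell(a_jx+b_j)\,dx
\]
extend holomorphically to the set where $\operatorname{Re}(a_j^2)>0$ for all $j$.

Apply Lemma~\ref{lem:division} with a fixed $\delta$, small enough that the closed $\delta$-neighborhood $W'$ of $W$ lies in $U$. Let $w\in W$, and let $u$ be the corresponding functional. By (i), $u(F)$ is a well-defined element of $L^2$, and $\langle u(F),h\rangle=u(\langle F(\cdot),h\rangle)$ for all $h\in L^2$. By (ii), $u(F)$ and $F(w)$ have the same inner product with every $\phi_\ell$, so $u(F)=F(w)$. Since $|f_\ell(w)|\le C\|F(w)\|_{L^2}$, (iii) gives
\begin{equation}\label{eq:domination}
|\langle F(w),h\rangle|\le C\|F(w)\|_{L^2}\,\sup_{v\in\cK}|\langle v,h\rangle|,\qquad w\in W,\ h\in L^2,
\end{equation}
where $\cK=\{\partial^\alpha F(w'):|\alpha|\le r,\ w'\in W'\}$ is a compact subset of $L^2$.

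Given $\varepsilon>0$, choose a finite-dimensional subspace $X\subset L^2$ such that every element of $\cK$ is within $\varepsilon$ of $X$. Taking unit vectors $h\perp X$ in \eqref{eq:domination}, we get $\dist(F(w),X)\le C\varepsilon\|F(w)\|_{L^2}$. Each $\Psi$ in the statement is a scalar multiple of some $F(w)$ with $w\in W$, so $\dist(\Psi,X)\le C\varepsilon$. The set is bounded and $\varepsilon$ is arbitrary, so the set is totally bounded.
\end{proof}

It remains to separate the nodes into clusters, as is done in profile decompositions \cite{Gerard}.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Take $y_m^n=nme_1$, where $e_1$ is the first coordinate vector, and put $\tau_m^n=(1,y_m^n)\in G$. Let $\Psi_n=\sum_{j=1}^Nc_j^n\pi(g_j^n)\sigma$ be bounded in $L^2$. After passing to a subsequence, each of the sequences $(g_i^n)^{-1}g_j^n$ and $(\tau_m^n)^{-1}g_j^n$ either stays in a compact set or tends to infinity.

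Call $i$ and $j$ equivalent if $(g_i^n)^{-1}g_j^n$ stays in a compact set. Along a further subsequence, the sum of the nodes in each class is either always zero or never zero. Let $I$ contain one representative of each class of the second kind. Then
\[
\Psi_n=\sum_{i\in I}\lambda_i^n\,\pi(g_i^n)v_i^n,\qquad\lambda_i^n>0,\quad\|v_i^n\|_{L^2}=1,
\]
where the nodes of the networks $v_i^n$ lie in a fixed compact subset of $G$. By Lemma~\ref{lem:compact}, we may assume that $v_i^n\to v_i$ in $L^2$.

By \eqref{eq:mixing}, the Gram matrix of the vectors $\pi(g_i^n)v_i^n$, $i\in I$, tends to the identity. Hence the $\lambda_i^n$ are bounded, and
\[
\Psi_n(\cdot+y_m^n)=\sum_{i\in I}\lambda_i^n\,\pi\big((\tau_m^n)^{-1}g_i^n\big)v_i+o(1)\qquad\text{in }L^2.
\]
Since $(\tau_m^n)^{-1}\tau_{m'}^n\to\infty$ for $m\ne m'$, for each $i$ there is at most one $m$ for which $(\tau_m^n)^{-1}g_i^n$ stays in a compact set. This excludes at most $N$ indices $m$. For all other $m$, the right-hand side tends weakly to zero by \eqref{eq:mixing}.
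\end{proof}

\section{Lower bounds for non-smooth activation functions}\label{sec:nonsmooth}

Lemma~\ref{lem:compact} fails for non-smooth activations. For instance, the indicator functions of two nearly equal intervals can differ by the indicator of a very short one. Wide nodes can thus imitate narrow nodes and cancel them, so different scales interact. We show that a network can produce such fine structure only near the singularities of its nodes.

\begin{definition}
An \emph{interface} is a nonempty compact embedded $C^2$ hypersurface without boundary in $\R^d$ (a finite set if $d=1$). A compactly supported function $\sigma$ is \emph{piecewise smooth} with interfaces $Z_1,\dots,Z_K$, $K\ge1$, if it is $C^\infty$ on the complement of $Z=Z_1\cup\dots\cup Z_K$ and each $\partial^\alpha\sigma$, $|\alpha|\ge0$, is bounded there.
\end{definition}

\begin{theorem}\label{thm:piecewise}
Let $\sigma$ be compactly supported and piecewise smooth with $K$ interfaces. Put $\kappa=d+1$ if $Z$ is semialgebraic, and $\kappa=(d+1)K$ otherwise. Then $\sigma$ is $\kappa$-localized. Consequently, both conclusions of Theorem~\ref{thm:lower} hold for every nonzero $\psi\in L^2$.
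\end{theorem}

\begin{example}
Write $x=(x',x_d)$. Every bounded part of a hyperplane lies in a similar copy of the semialgebraic interface $x_d^2+(\|x'\|^2-1)_+^3=1$. Hence $\kappa=d+1$ is admissible whenever the singularities lie on finitely many hyperplanes and spheres. This covers the ReLU activation of \cite{SCC}, the tent kernels of \cite[Theorem 2.8]{NWNG}, and any $C^\infty$ function multiplied by the indicator of a ball or a polytope. For these activations, no choice of parameters in the networks of \cite[Section 4]{HLL} gives a rate on $\cL_1$ better than the inverse square root of the number of nodes.
\end{example}

After a dilation, we may assume that $Z$ and the support of $\sigma$ lie in the unit ball. Because $Z_i$ is compact and $C^2$, there is $C>0$ such that, for all $(a,b)\in G$ and $x,x^*\in aZ_i+b$,
\begin{equation}\label{eq:flat}
\dist(x,\Pi_{x^*})\le C\|x-x^*\|^2/|a|.
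\end{equation}
Here $\Pi_{x^*}$ is the affine tangent hyperplane of $aZ_i+b$ at $x^*$ (the point $x^*$ if $d=1$).

The proof uses an induction, for which we need a larger class of networks. A \emph{generalized network of order $k$} is a compactly supported distribution of the form
\begin{equation}\label{eq:generalized}
\langle F,\varphi\rangle=\sum_{j=1}^J\ \sum_{|\alpha|,|\beta|\le k}c_{j\alpha\beta}\int z^\alpha\sigma(z)\,(\partial^\beta\varphi)(a_jz+b_j)\,dz,\qquad0\le J\le k,
\end{equation}
with \emph{nodes} $(a_j,b_j)\in\R\times\R^d$. We allow $a_j=0$. Every element of $\Sigma_N(\sigma)$ has this form with $k=N$. Differentiating $F$, or multiplying it by a polynomial, keeps the nodes and raises $k$ by at most the order of the derivative or the degree of the polynomial.

\begin{lemma}\label{lem:liouville}
Let $F_n$ be generalized networks of a fixed order, with nodes $(a_j^n,b_j^n)$ satisfying
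\begin{equation}\label{eq:remote}
\min_j\dist(0,\,a_j^nZ+b_j^n)\to\infty.
\end{equation}
If $F_n\to F$ weakly in $\cS'$, then $F$ is a polynomial.
\end{lemma}

\begin{proof}
For some $N$, the nodes of each $F_n$ can be covered by $N$ balls in $\R\times\R^d$ whose radius does not depend on $n$. We argue by induction on $N$, for all orders at once. If $N=0$, there are no nodes and $F=0$. Let $N\ge1$. We may pass to subsequences, and so we assume that every $F_n$ has order $k$ and exactly $J\ge1$ nodes. We often omit the index $n$, and all estimates below are for large $n$. By the Banach--Steinhaus theorem, the $F_n$ are equicontinuous on $\cS$.

Let $A_j=|a_j|+\|b_j\|$ and $A=\max_jA_j$. By \eqref{eq:remote}, each $A_j\to\infty$. We may assume that $\log A_j/\log A$ converges for each $j$. Call the $j$th node \emph{large} if the limit is positive and \emph{small} otherwise. Fix $\varepsilon\in(0,1)$ such that $A_j\ge A^\varepsilon$ for all large nodes, and put
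\[
R=\log A+4\max\{A_j:\ j\text{ small}\},\qquad\max\emptyset=0.
\]
Then $R\to\infty$ and $R=A^{o(1)}$. We will remove the large nodes by applying a differential operator on $B(0,R)$.

\smallskip
\noindent\textbf{Step 1: removing the cancellation.}
Let $w\in\R^p$ list the coefficients and nodes in \eqref{eq:generalized}, and let $F^w$ be the corresponding distribution. We can write
\[
\langle F_n,\varphi\rangle=\lambda_n\langle F^{w_n},\varphi(A\,\cdot)\rangle,\qquad\lambda_n>0,\quad w_n\in[-1,1]^p,
\]
where $w_n$ has the nodes $(a_j/A,b_j/A)$. Since $\sigma$ has compact support, the functions $f_\ell(w)=\langle F^w,\phi_\ell\rangle$ are entire. Apply Lemma~\ref{lem:division} with $W=[-1,1]^p$, $w=w_n$ and $\delta=A^{-2}$, and call the functional $u_n$. By equicontinuity,
\begin{equation}\label{eq:polybound}
\lambda_n\max_{\ell\le r}|f_\ell(w_n)|=\max_{\ell\le r}|\langle F_n,\phi_\ell(\cdot/A)\rangle|\le A^{O(1)}.
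\end{equation}
The compactly supported distribution $\varphi\mapsto u_n(w\mapsto\langle F^w,\varphi\rangle)$ agrees with $F^{w_n}$ on every $\phi_\ell$, and so equals $F^{w_n}$. Therefore
\[
\langle F_n,\varphi\rangle=\lambda_n\,u_n\big(w\mapsto\langle F^w,\varphi(A\,\cdot)\rangle\big).
\]
Splitting the sum over $j$ in $F^w$ into large and small indices gives a decomposition $F_n=T_n+H_n$.

A derivative with respect to $w$ raises $|\alpha|$ and $|\beta|$ in \eqref{eq:generalized} by at most one. Thus, by Lemma~\ref{lem:division}(i), the $H_n$ are generalized networks of a fixed order whose nodes lie within $1/A$ of the small nodes. In particular, $H_n$ is supported in $B(0,R/2)$. By Lemma~\ref{lem:division}(iii) and \eqref{eq:polybound}, there is a constant $C_0$ such that
\begin{equation}\label{eq:top}
|\langle T_n,\varphi\rangle|\le A^{C_0}\sup\Big|\int z^\alpha\sigma(z)\,(\partial^\beta\varphi)(az+b)\,dz\Big|.
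\end{equation}
The supremum is over $|\alpha|,|\beta|\le k+r$ and all $(a,b)$ within $1/A$ of a large node.

\smallskip
\noindent\textbf{Step 2: flattening the interfaces.}
A large node with $|a_j|<A^\varepsilon/4$ has $\|b_j\|-|a_j|\ge A^\varepsilon/2$. It therefore contributes nothing to \eqref{eq:top} when $\varphi$ is supported in $B(0,R)$. Call the other large nodes \emph{wide}.

For each wide node and each $i$ such that $a_jZ_i+b_j$ meets $B(0,2R)$, choose a point $x^*$ of this hypersurface nearest to the origin. The tangent hyperplane at $x^*$ is the zero set of the affine function $1-x\cdot x^*/\|x^*\|^2$. Let $P=P_n$ be the product of all these affine functions, with $P=1$ if there are none. It has degree at most $JK$. By \eqref{eq:remote}, $P_n\to1$ coefficientwise.

Put $t=A^{-\varepsilon/2}$, and let $(a,b)$ be within $1/A$ of a wide node. By \eqref{eq:flat}, every point of $(aZ+b)\cap B(0,R)$ is within $CR^2A^{-\varepsilon}+2/A\le t$ of the zero set of $P$. Choose a smooth function $0\le\theta\le1$ that equals one within distance $2t$ of this zero set, vanishes beyond distance $3t$, and satisfies $|\partial^\gamma\theta|\le C_\gamma t^{-|\gamma|}$.

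\smallskip
\noindent\textbf{Step 3: suppressing the large nodes.}
We claim that there are $q,s,L\in\N$, independent of $n$, such that
\begin{equation}\label{eq:kill}
|\langle T_n,\Delta^q(P^s\varphi)\rangle|\le A^{-1}\|\varphi\|_{C^L},\qquad\varphi\in C_c^\infty(B(0,R)).
\end{equation}
Choose $q$ with $2q\varepsilon\ge C_0+2$, put $L=k+r+2q$, and then choose $s$ with $(s-L)\varepsilon/2\ge C_0+2$. Write $P^s\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\theta P^s\varphi$.

On $B(0,R)$, the polynomial $P$ and its derivatives are bounded by $A^{o(1)}$. On the support of $\varphi_1$, one factor of $P$ is at most $3t$ in absolute value, so $|P|\le tA^{o(1)}$ there. The Leibniz rule gives
\[
\|\varphi_1\|_{C^L}\le t^{s-L}A^{o(1)}\|\varphi\|_{C^L}\le A^{-C_0-2+o(1)}\|\varphi\|_{C^L}.
\]
If $(a,b)$ is within $1/A$ of a wide node, then the compact support of $\varphi_2$ avoids $aZ+b$. We can therefore integrate by parts:
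\begin{align*}
\Big|\int z^\alpha\sigma(z)\,(\partial^\beta\Delta^q\varphi_2)(az+b)\,dz\Big|
&=|a|^{-|\beta|-2q}\,\Big|\int_{\R^d\setminus Z}\partial^\beta\Delta^q\big(z^\alpha\sigma(z)\big)\,\varphi_2(az+b)\,dz\Big|\\
&\le A^{-C_0-2+o(1)}\|\varphi\|_{C^0}.
\end{align*}
Inserting both estimates into \eqref{eq:top} proves \eqref{eq:kill}.

\smallskip
\noindent\textbf{Step 4: the induction.}
The distributions $F_n'=P^s\Delta^qH_n$ are generalized networks of a fixed order, with the same nodes as $H_n$. They satisfy \eqref{eq:remote}. Among the $N$ covering balls, one contains a node with $A_j=A$, and that ball contains no small node. Hence the nodes of $F_n'$ are covered by $N-1$ balls of bounded radius.

Let $\chi\in C_c^\infty(B(0,1))$ equal one on $B(0,1/2)$, and put $\chi_R=\chi(\cdot/R)$. Since $F_n'$ is supported in $B(0,R/2)$, \eqref{eq:kill} gives, for $\varphi\in\cS$,
\[
\langle F_n',\varphi\rangle=\langle F_n',\chi_R\varphi\rangle=\langle F_n,\Delta^q(P^s\chi_R\varphi)\rangle+o(1).
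\]
Now $\Delta^q(P^s\chi_R\varphi)\to\Delta^q\varphi$ in $\cS$, so $F_n'\to\Delta^qF$ weakly in $\cS'$. By the induction hypothesis, $\Delta^qF$ is a polynomial. Thus $\widehat F$ is supported at the origin, and $F$ is a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piecewise}]
Let $X$ range over $Z_1,\dots,Z_K$, or take only $X=Z$ if $Z$ is semialgebraic. Put
\[
\Gamma(X)=\big\{(az_1+b,\dots,az_{d+2}+b):\ a\in\R,\ b\in\R^d,\ z_1,\dots,z_{d+2}\in X\big\}\subset\R^{d(d+2)}.
\]
We claim that the closure of $\Gamma(X)$ has measure zero. The parameters range over a set of dimension $(d+1)+(d+2)(d-1)=d(d+2)-1$. In the semialgebraic case, the claim follows because neither polynomial images nor closures increase the dimension \cite[\S2.8]{BCR}. If $X$ is an interface, then $\Gamma(X)$ is null, being a $C^1$ image of a manifold of lower dimension. A limit of tuples with bounded $a$ lies in $\Gamma(X)$, by compactness. A limit of tuples with $|a|\to\infty$ consists of $d+2$ points on one hyperplane, by \eqref{eq:flat}, and such tuples form a null set. This proves the claim.

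Given $M$, we can therefore choose distinct $v_1,\dots,v_M\in\R^d$ such that no $d+2$ of them form a tuple in the closure of any $\Gamma(X)$. Let $y_m^n$ be a point of $\Z^d$ nearest to $nv_m$.

Let $\Psi_n\in\Sigma_N(\sigma)$ be bounded in $L^2$, with nodes $(a_j^n,b_j^n)$. Pass to a subsequence along which each of the distances $\dist(y_m^n,\,a_j^nX+b_j^n)$ is bounded or tends to infinity. For fixed $j$ and $X$, the distance is bounded for at most $d+1$ indices $m$. Otherwise, dividing by $n$ would exhibit $d+2$ of the points $v_m$ as a limit of tuples in $\Gamma(X)$.

It follows that the networks $\Psi_n(\cdot+y_m^n)$ satisfy \eqref{eq:remote} for all but at most $\kappa N$ indices $m$. For these $m$, Lemma~\ref{lem:liouville} shows that every weak subsequential limit in $L^2$ is a polynomial, and hence zero. Since the sequence is bounded, it tends weakly to zero.
\end{proof}

The localization property also applies to other classes of targets. The case $p=2$ of \cite[Theorem 2.8]{NWNG} gives the following bound for $0<s\le1$ and piecewise-polynomial tent kernels, and the same paper shows that these kernels attain it.

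\begin{corollary}\label{cor:sobolev}
Let $\sigma$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:piecewise}, and let $s>0$. There is $c>0$ such that, for every $N\in\N$, some nonnegative $f$ with $\|f\|_{H^s},\|f\|_{L^1},\|f\|_{L^\infty}\le1$ satisfies
\[
E_N(f;\sigma)\ge c\,N^{-s/(2s+d)}.
\]
\end{corollary}

\begin{proof}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$, and let $M=2\kappa N$. The proof of Theorem~\ref{thm:lower}(i) gives a sum $f_0$ of $M$ distinct integer translates of $\psi$ with $E_N(f_0;\sigma)\ge c\sqrt M$. The supports are disjoint, so $\|f_0\|_{H^s}\le C\sqrt M$ for integer $s$, and then for all $s>0$ by interpolation. Put $h=M^{-1/(2s+d)}$ and $f=h^{2s}f_0(\cdot/h)$. Then
\[
\|f\|_{L^\infty}\le C,\qquad\|f\|_{L^1}\le Ch^{2s+d}M=C,\qquad\|f\|_{H^s}\le Ch^{s+d/2}\sqrt M=C.
\]
By dilation invariance, $E_N(f;\sigma)\ge ch^{2s+d/2}\sqrt M=ch^s$. It remains to divide $f$ by $C$.
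\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the wavelet construction of \cite{HLL} is optimal among all W$\vec B$-Nets, up to the factor $2\sqrt2$, whenever the activation satisfies the decay condition to all orders. The exponent $1/2$ is also the limit for compactly supported piecewise-smooth activations. In both cases the reason is that, whatever its weights, a network of bounded $L^2$ norm reaches only a bounded number of suitably placed wavelets per node.

Our theorems do not cover oscillating tails with only polynomial decay, such as $\sin(mx)/x^\alpha$ in \cite[Example 3.3]{HLL}, or non-smooth activations of unbounded support. For the first family no general lower bound is possible, by Proposition~\ref{prop:examples}(i) below. We leave open whether one holds for that particular example.

\appendix

\section{Two examples that delimit the hypotheses}

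We adapt the idea of Maiorov and Pinkus \cite{MP} of storing targets in the tail of the activation. On the whole space the rest of the activation must also be suppressed, which we do by differentiating with respect to the dilation parameter.

\begin{lemma}\label{lem:store}
Let $\sigma\in\cS$, $f\in L^2$, $L\in\N$ and $\eta>0$. There is an even $g\in\cS$ with $\int g=0$ and $\operatorname{supp}\widehat g\subset B(0,1)$ such that
\[
\|g\|_{L^2}+\sup_x(1+\|x\|)^L|g(x)|<\eta\qquad\text{and}\qquad E_{2L+6}(f;\sigma+g)<\eta.
\]
\end{lemma}

\begin{proof}
Let $m=L+3$. Functions with Fourier transform in $C_c^\infty(\{\xi_1\ne0\})$ are dense in $L^2$, and $E_N$ is invariant under unitary dilations of $f$. So we may assume that $\|f-2\partial_1^mh\|_{L^2}<\eta/2$ for some real $h$ with $\widehat h\in C_c^\infty(B(0,1)\setminus\{\xi_1=0\})$. For large $R$, the function
\[
g(x)=R^{-L-1}\big(h(x-Re_1)+h(-x-Re_1)\big)
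\]
has all the required properties except possibly the bound on $E_{2L+6}$.

Let $D=x\cdot\nabla$ and $X=(D+R\partial_1)D^{m-1}$. For $\tau\in\cS$, we have
\[
D^{m-1}\tau=\partial_t^{m-1}\tau(e^tx)\big|_{t=0},\qquad(D+R\partial_1)\tau=\partial_t\,\tau\big((1+t)x+tRe_1\big)\big|_{t=0}.
\]
Replacing the derivatives by difference quotients shows that $X\tau$ lies in the $L^2$ closure of $\Sigma_{2m}(\tau)$.

We compute $R^{-2}X(\sigma+g)$ in $L^2$ as $R\to\infty$. First, $R^{-2}X\sigma=O(1/R)$. After translation to the origin, the two terms of $g$ contribute
\[
R^{-m}(D+2R\partial_1)(D+R\partial_1)^{m-1}h=2\partial_1^mh+O(1/R)
\]
and
\[
R^{-m}D(D-R\partial_1)^{m-1}[h(-\,\cdot)]=O(1/R).
\]
So a translate of $R^{-2}X(\sigma+g)$ is within $\eta$ of $f$ when $R$ is large.
\end{proof}

\begin{prop}\label{prop:examples}
In each of the following statements, $\sigma$ can be chosen even and band-limited, with $\int\sigma=1$.
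\begin{enumerate}
\item[\rm(i)] For every integer $L>d$, there is $\sigma$ such that $\|\nabla^j\sigma(x)\|\le C_j(1+\|x\|)^{-L}$ for all $j\ge0$ and $\Sigma_{2L+6}(\sigma)$ is dense in $L^2$.
\item[\rm(ii)] For every compact $\cK\subset L^2$ and every positive sequence $(\delta_N)$, there is $\sigma\in\cS$ such that $E_N(f;\sigma)\le\delta_N$ for all $f\in\cK$ and $N\ge8$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider a sequence of triples $(f_i,L_i,\eta_i)$ as in Lemma~\ref{lem:store}. Start with an even $\sigma_0\in\cS$ of integral one whose spectrum lies in $B(0,1)$. For fixed $f$, $N$ and $\eta$, the set $\{\tau\in L^2:E_N(f;\tau)<\eta\}$ is open. Applying Lemma~\ref{lem:store} repeatedly with small enough tolerances, we therefore obtain $\sigma=\sigma_0+\sum_ig_i$ with
\[
E_{2L_i+6}(f_i;\sigma)<\eta_i,\qquad\|g_i\|_{L^2}+\sup_x(1+\|x\|)^{L_i}|g_i(x)|\le2^{-i}\qquad\text{for all }i.
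\]
If $L_i\ge L>d$ for all large $i$, then $|\sigma(x)|\le C(1+\|x\|)^{-L}$, and the series converges in $L^1$, so $\int\sigma=1$. All derivatives of $\sigma$ have the same decay, because $\sigma=\sigma*\rho$ for any $\rho\in\cS$ with $\widehat\rho=1$ on $B(0,2)$.

For (i), take $L_i=L$, $\eta_i=1/i$ and a sequence $(f_i)$ that is dense in $L^2$. For (ii), go through $L=1,2,\dots$ in turn. At stage $L$, put $\eta=\frac12\min\{\delta_{2L+6},\delta_{2L+7}\}$ and list the triples $(f,L,\eta)$ with $f$ in a finite $\eta$-net of $\cK$. Then $L_i\to\infty$, so $\sigma\in\cS$.
\end{proof}

Part (i) shows that Theorem~\ref{thm:main} fails if \eqref{eq:decay} is imposed for only finitely many $j$, even among entire activations. For $L=d+3$, this activation satisfies all the hypotheses of \cite[Theorem 1.1]{HLL}. Part (ii) shows that the unit ball of $\cL_1(\psi)$ in Theorem~\ref{thm:main} cannot be replaced by a compact set chosen independently of $\sigma$, whatever rate is proposed.

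\end{document}
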